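# Necessary and sufficient conditions for error bounds in nonlinear semidefinite and hyperbolic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the KKT residual bounds, up to a constant, the distance from a primal-dual pair to a KKT point and its set of multipliers. The data are twice continuously differentiable, and the multiplier need not be unique. For nonlinear semidefinite optimization we give the answer at every KKT pair, without assuming a constraint qualification, strict complementarity or optimality. The bound holds if and only if a relative form of the strict Robinson condition holds and a homogeneous complementarity problem on the critical cone has only the zero solution. For an arbitrary hyperbolicity cone we give the answer at local minimizers satisfying the MFCQ condition. There the bound holds around the whole multiplier set if and only if the second order sufficient condition holds uniformly over the multipliers and the multiplier set satisfies a Hoffman-type bound. The latter is automatic under strict complementarity. The same two conditions characterize upper Lipschitz stability of the minimizers alone. An example shows that they do not imply the error bound for general second order regular convex sets.

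**Keywords** Nonlinear semidefinite optimization · Hyperbolicity cone · Error bound · Nonunique multipliers · Eigenvalues

## 1 Introduction

We study the problem

$$\begin{array}{ll}\text{minimize} & f(x),\quad x\in\mathbf R^n,\\ \text{subject to} & X(x)\in K,\end{array}\tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $X:\mathbf R^n\to\mathbf E$ are twice continuously differentiable and $K$ is a hyperbolicity cone in a Euclidean space $\mathbf E$.

A real homogeneous polynomial $P$ of degree $p$ is *hyperbolic* with respect to $e\in\mathbf E$ if $P(e)\ne0$ and $\lambda\mapsto P(y-\lambda e)$ has only real zeros for every $y\in\mathbf E$. These zeros are the *eigenvalues* of $y$, and the hyperbolicity cone is $K=\{y\mid\lambda_{\min}(y)\ge0\}$. The choice $P=\det$, $e=I$ gives the semidefinite cone $\mathbf S^p_+$.

Let $K^*$ be the dual cone and $L(x,Z)=f(x)-\langle X(x),Z\rangle$. A pair $(y,Z)\in K\times K^*$ is *complementary* if $\langle y,Z\rangle=0$. The KKT conditions say that $\nabla_xL(x,Z)=0$ and that $(X(x),Z)$ is complementary. Fix a KKT point $x^*$ with multiplier set $\Lambda\neq\emptyset$, and put

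$$r(x,Z)=\|\nabla_xL(x,Z)\|+\|X(x)-\Pi_K(X(x)-Z)\|,\qquad \operatorname{err}(x,Z)=\|x-x^*\|+\operatorname{dist}(Z,\Lambda),$$

where $\Pi_K$ is the metric projection. Our subject is the error bound

$$\operatorname{err}(x,Z)\le\gamma\,r(x,Z).\tag{2}$$

We say that (2) holds *at* $(x^*,Z^*)$ if it holds for some $\gamma$ on a neighborhood of that pair. The reverse inequality always holds locally, with another constant, because $r$ is locally Lipschitz and vanishes on $\{x^*\}\times\Lambda$.

For ordinary nonlinear programs, Hager and Gowda [8] and Wright [18] proved (2) under second order sufficient conditions. Izmailov and Solodov [10] showed that it is equivalent to noncriticality of the multiplier.

For semidefinite problems, second order sufficiency does not imply (2); see Cui, Sun and Toh [5]. Yamashita [19] assumed the MFCQ condition, strict complementarity and second order sufficiency. He obtained bounds near the central path, for analytic $X$ and restricted directions $x-x^*$, by following the eigenvalues of $X$ along rays. Ding, Sun and Zhang [6] settled the case of a local minimizer with a unique multiplier, and Liu and Pan [11] gave sufficient conditions for nonunique multipliers. Mordukhovich and Sarabi [12] proved that noncriticality is necessary, and that it is sufficient under additional calmness and closedness assumptions. Zheng and Ding [20] recently obtained equivalences under a joint error bound on the constraints. We know of no earlier characterization for semidefinite problems that is free of such assumptions.

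The general results of [6, 11, 12] use $C^2$-cone reducibility, which hyperbolicity cones can lack (Section 6). Moreover, these cones need not be slices, or projections of slices, of semidefinite cones [14, 15]. They do have eigenvalues. We therefore start from Yamashita's idea, but follow the eigenvalues along parabolas as well as rays.

The main results are in Section 5.

- For every hyperbolicity cone, Theorem 3 characterizes (2) near $\{x^*\}\times\Lambda$ when $x^*$ is a local minimizer satisfying the MFCQ condition. It also shows that a Lipschitz bound for the primal variable alone forces the primal-dual bound.
- For the semidefinite cone, Theorem 4 characterizes (2) at an arbitrary KKT pair.
- Under the three assumptions of [19], and with Lipschitz second derivatives, Corollary 1 shows that the best exponent of $r$ is either $1$ or $1/2$, and says which.

Sections 2–4 contain the eigenvalue estimates and the dual and primal bounds on which these results rest.

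Write $X^*=X(x^*)$, $\mathcal A=DX(x^*)$ and $c=\nabla f(x^*)$. Let $T$ be the tangent cone of $K$ at $X^*$, so that $T^*=K^*\cap\{X^*\}^\perp$. The multiplier set and the critical cone are

$$\Lambda=\{Z\in T^*\mid\mathcal A^*Z=c\},\qquad C=\{d\mid\mathcal Ad\in T,\ c^Td=0\}.$$

Note that $\langle Z,\mathcal Ad\rangle=0$ for $Z\in\Lambda$ and $d\in C$. The *MFCQ condition* requires $X^*+\mathcal Ad\in\operatorname{int}K$ for some $d$. *Strict complementarity* means $\Lambda\cap\operatorname{ri}T^*\ne\emptyset$; for $\mathbf S^p_+$ this is the usual rank condition.

We use two further first order conditions. The *Hoffman condition at* $Z^*\in\Lambda$ is that, for some $\gamma$,

$$\operatorname{dist}(Z,\Lambda)\le\gamma\|\mathcal A^*Z-c\|\quad\text{for all }Z\in T^*\text{ near }Z^*.\tag{H}$$

The *relative strict Robinson condition* is

$$\mathcal A\mathbf R^n+(T\cap\Lambda^\perp)=(\Lambda-\Lambda)^\perp.\tag{R}$$

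When $\Lambda$ is a singleton, (R) is the strict Robinson condition.

For $h\in T$, let $T^2(h)$ be the set of $w$ such that $\operatorname{dist}(X^*+th+t^2w,K)=o(t^2)$ as $t\downarrow0$. For $Z\in\Lambda$ and $d\in C$, put

$$Q(Z,d)=d^T\nabla_x^2L(x^*,Z)d+2\inf_{w\in T^2(\mathcal Ad)}\langle Z,w\rangle.$$

For $K=\mathbf S^p_+$ one has $Q(Z,d)=d^TH(Z)d$ [4, Section 5.3], where

$$H(Z)=\nabla_x^2L(x^*,Z)+\hat H(Z),\qquad \hat H(Z)_{ij}=2\operatorname{tr}(A_iX^{*\dagger}A_jZ).$$

Here $A_i=\partial X(x^*)/\partial x_i$, and $\dagger$ denotes the pseudoinverse. The usual second order sufficient condition and its uniform version are

$$\sup_{Z\in\Lambda}Q(Z,d)>0\quad\text{for all }d\in C\setminus\{0\},\tag{S}$$

$$Q(Z,d)\ge\alpha\|d\|^2\quad\text{for some }\alpha>0\text{ and all }Z\in\Lambda,\ d\in C.\tag{U}$$

For $\mathbf S^p_+$ under the MFCQ condition, (U) is the enhanced condition used by Okuno [13].

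The letter $\beta$ stands for a positive constant that may change from line to line.

## 2 Eigenvalue estimates

We use the following results of Gårding [7]. The cone $K$ is convex, with interior $\{\lambda_{\min}>0\}$, and $P(a+ib)\ne0$ for $a\in\mathbf E$ and $b\in\operatorname{int}K$.

Only Lemmas 3 and 4 are needed in later sections. Both are trivial if $X^*\in\operatorname{int}K$, so in this section we assume that $X^*$ is a boundary point. Expand

$$P(X^*+z)=\sum_{j\ge0}q_j(z),$$

where $q_j$ is homogeneous of degree $m+j$ and $q_0\not\equiv0$. The polynomial $q_0$ is the *localization* of $P$ at $X^*$ [1].

Since $q_0(z)=\lim_{t\downarrow0}t^{-m}P(X^*+tz)$, Hurwitz's theorem shows that $q_0$ has no zero in $\mathbf E+i\operatorname{int}K$. Hence $q_0(e)\ne0$, $q_0$ is hyperbolic with respect to $e$, and $m$ is the multiplicity of the zero eigenvalue of $X^*$. Let $\nu(z)$ be the smallest eigenvalue of $z$ with respect to $q_0$.

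The first lemma is a standard harmonic measure estimate. Related complex analytic arguments occur in the theory of microhyperbolic functions [9, Section 8.7].

**Lemma 1** *Let $R(u,\lambda)$ be a real polynomial, and let $\delta,\rho,\eta>0$. Suppose that, for every complex $u$ with $|u|\le\delta$, the polynomial $R(u,\cdot)$ has no zero on $|\lambda|=\rho$ and at least one zero in $|\lambda|<\rho$. Suppose that these inner zeros are real when $u$ is real, and satisfy $\operatorname{Im}\lambda\le\eta$ when $\operatorname{Im}u\ge0$. Then they satisfy*

$$\operatorname{Im}\lambda\le(2\eta/\delta)\operatorname{Im}u\qquad(|u|\le\delta/2,\ \operatorname{Im}u\ge0).$$

*For real $u$, the smallest inner zero $\ell(u)$ satisfies*

$$\ell(u)-\ell(u')\le(2\eta/\delta)(u-u')\qquad(-\delta/2\le u'\le u\le\delta/2).$$

**Proof.** The inner zeros depend continuously on $u$, and outside a finite set they are locally given by holomorphic functions. Their largest imaginary part $\omega(u)$ is therefore continuous and subharmonic. On the boundary of the upper half disc, $\omega$ vanishes on the diameter and is at most $\eta$ on the arc. The maximum principle gives

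$$\omega(u)\le\frac{2\eta}{\pi}\arg\frac{\delta+u}{\delta-u}=\frac{2\eta}{\pi}\arctan\frac{2\delta\operatorname{Im}u}{\delta^2-|u|^2}.$$

This proves the first assertion.

At a real point of $(-\delta/2,\delta/2)$ outside the finite set, each branch has derivative

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\operatorname{Im}\lambda(u+i\varepsilon)\le2\eta/\delta.$$

Since $\ell$ is continuous, the second assertion follows. □

**Lemma 2** *For small $z\in\mathbf E$,*

$$|\lambda_{\min}(X^*+z)-\nu(z)|\le\beta\|z\|^2.\tag{3}$$

*In particular $T=\{\nu\ge0\}$. For all $z\in\mathbf E$, $\zeta>0$ and $j\ge0$,*

$$|q_j(z+i\zeta e)|\le\left(\frac{\beta(\|z\|+\zeta)^2}{\zeta}\right)^j|q_0(z+i\zeta e)|.\tag{4}$$

**Proof.** For $\|z\|\le1$, put

$$R(u,\lambda)=u^{-m}P(X^*+u(z-\lambda e))=\sum_ju^jq_j(z-\lambda e).$$

Choose $\rho>1$ so that the $m$ zeros of $R(0,\cdot)$ lie in $|\lambda|<\rho$ for all these $z$. By compactness there is $\delta>0$, independent of $z$, such that no zero lies on $|\lambda|=\rho$ for $|u|\le\delta$. There are then exactly $m$ inner zeros, and they are real for real $u$.

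Apply Lemma 1 with $\eta=\rho$ to $R(u,\lambda)$ and to $R(-u,\lambda)$, and use complex conjugation. For $|u|\le\delta/2$, the inner zeros satisfy

$$|\operatorname{Im}\lambda|\le\beta|\operatorname{Im}u|,\tag{5}$$

and $|\ell(u)-\ell(0)|\le\beta|u|$ if $u$ is real.

For $u>0$, the zeros of $R(u,\cdot)$ are the eigenvalues of $X^*+uz$ divided by $u$. For small $u$, uniformly in $z$, the $p-m$ zeros coming from the positive eigenvalues of $X^*$ exceed $\rho$. Thus $\ell(u)=\lambda_{\min}(X^*+uz)/u$, while $\ell(0)=\nu(z)$. This proves (3). It follows that $\{\nu>0\}\subset T\subset\{\nu\ge0\}$, and taking closures gives $T=\{\nu\ge0\}$.

By homogeneity it suffices to prove (4) when $\|z\|+\zeta=1$. By (5), the polynomial $u\mapsto R(u,-i\zeta)$ has no zero in $|u|<\zeta/\beta$. Its degree is at most $p$. Factoring it shows that the modulus of its $j$th coefficient is at most $(p\beta/\zeta)^j$ times that of its constant coefficient. This is (4). □

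**Lemma 3** *If $(y,Z)$ is complementary and $y$ is close to $X^*$, then*

$$\operatorname{dist}(Z,T^*)\le\beta\|Z\|\,\|y-X^*\|.$$

**Proof.** We may assume that $t=\|y-X^*\|>0$. Let $h\in T$ and $\|h\|\le1$. Since $y-X^*+th\in T$, estimate (3) gives $y+th+\beta t^2e\in K$. Pairing with $Z$ yields $-\langle Z,h\rangle\le\beta t\|Z\|$. The maximum of the left side over these $h$ is $\operatorname{dist}(Z,T^*)$. □

The next lemma takes the place of cone reducibility. It allows $w$ to be as large as a small multiple of $1/t$, which will be essential.

**Lemma 4** *For every $h\in T$ there are $\beta,\varepsilon>0$ with the following property. If $t>0$, $t(1+\|w\|)\le\varepsilon$ and $X^*+th+t^2w\in K$, then*

$$X^*+sh+s^2\bigl(w+\beta t(1+\|w\|)e\bigr)\in K\qquad(0\le s\le t).\tag{6}$$

**Proof.** If $\nu(h)>0$, the assertion follows from (3) and the continuity of $\nu$. Suppose that $\nu(h)=0$. We prove that

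$$\psi(t)=t^{-2}\lambda_{\min}(X^*+th+t^2w)$$

satisfies

$$\psi(t)-\psi(s)\le\beta(1+\|w\|)(t-s)\qquad\bigl(0<s\le t\le\varepsilon/(1+\|w\|)\bigr).\tag{7}$$

Since $\lambda_{\min}(y+ae)=\lambda_{\min}(y)+a$, this implies (6).

*Step 1: a rescaled polynomial.* Let $\tilde q$ be the localization of $q_0$ at $h$, and let $k\ge1$ be its degree. Then $\tilde q(e)\ne0$. As a polynomial in $b$, $q_0(bh+z)$ has leading term $b^{m-k}\tilde q(z)$.

By (4), for $z\in\mathbf E+ie$ we have $q_j(bh+z)=O(|b|^{m-k+2j})$ as $b\to\infty$ through real values. A polynomial vanishing on $\mathbf E+ie$ is zero. Hence $q_j(bh+z)$ has degree at most $m-k+2j$ in $b$ for every $z$. The coefficient of $b^{m-k+2j}$ is homogeneous of degree $k-j$ in $z$, and is zero if $j>k$.

Consequently,

$$R(u,\lambda)=\sum_j\tau^ju^{m-k+2j}q_j(h/u+v-\lambda e)$$

is a real polynomial in $(u,\lambda,\tau,v)$. We take $0\le\tau\le1$ and $v\in\mathbf E$ with $\|v\|\le1$. For $\tau u\ne0$,

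$$R(u,\lambda)=\tau^{-m}u^{-m-k}P\bigl(X^*+\tau uh+\tau u^2(v-\lambda e)\bigr).\tag{8}$$

The polynomial $R(0,\cdot)$ has degree $k$ and leading coefficient $(-1)^k\tilde q(e)$. By compactness, there are $\rho>0$ and $0<\delta\le1$, independent of $(\tau,v)$, such that for $|u|\le\delta$ the polynomial $R(u,\cdot)$ has exactly $k$ zeros in $|\lambda|<\rho$ and none on $|\lambda|=\rho$.

From now on let $\tau>0$. By (8), and by continuity at $u=0$, the inner zeros are real for real $u$.

*Step 2: the imaginary parts of the inner zeros.* Let $|\lambda|\le\rho$ and $\zeta=-\operatorname{Im}\lambda>0$. Put $g_j(b)=q_j(bh+v-\lambda e)$. If $\operatorname{Im}b\ge0$, the imaginary part of the argument is $(\operatorname{Im}b)h+\zeta e\in\operatorname{int}T$. Hence $g_0(b)\ne0$.

The rational function

$$b\longmapsto\frac{g_j(b)}{(b+i)^{2j}g_0(b)}$$

thus has no pole in the closed upper half plane. By (4), its modulus on the real axis is at most $(\beta_0/\zeta)^j$, with $\beta_0$ independent of $v$ and $\lambda$. In particular it has no pole at infinity. By the maximum principle, the same bound holds on the whole upper half plane.

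Take $b=1/u$, where $0<|u|\le\delta$ and $\operatorname{Im}u\le0$. Since $|u(b+i)|\le2$,

$$|\tau^ju^{2j}g_j(b)|\le(4\beta_0\tau/\zeta)^j|g_0(b)|.$$

If $\zeta>8\beta_0\tau$, the term $j=0$ in $R$ dominates the sum of the others, so $R(u,\lambda)\ne0$. By conjugation, the inner zeros satisfy $\operatorname{Im}\lambda\le8\beta_0\tau$ whenever $\operatorname{Im}u\ge0$. Lemma 1 now gives

$$\ell(u)-\ell(u')\le\beta\tau(u-u')\qquad(0\le u'\le u\le\delta/2).\tag{9}$$

*Step 3: identification of $\ell$.* For $0<u\le\delta$, the $p$ zeros of $R(u,\cdot)$ are the eigenvalues of $X^*+\tau uh+\tau u^2v$ divided by $\tau u^2$.

Fix $(\tau,v)$ and let $u\downarrow0$. Then $p-m$ of these eigenvalues have positive limits. The other $m$, divided by $\tau u$, tend to the eigenvalues of $h$ with respect to $q_0$, of which $m-k$ are positive. Thus $p-k$ zeros of $R(u,\cdot)$ tend to $+\infty$. No zero crosses $\pm\rho$ for $0<u\le\delta$, so $\ell(u)$ is the smallest of all $p$ zeros on this interval.

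Finally take $\tau=(1+\|w\|)^{-1}$, $v=\tau w$, $u=t/\tau$ and $u'=s/\tau$. Then $\ell(u)=\tau\psi(t)$ and $\ell(u')=\tau\psi(s)$. Inequality (9) becomes (7) with $\varepsilon=\delta/2$. □

## 3 Error bound for dual variable

We first relate (H) and (R). The relation is close to Pataki's closedness criterion for semidefinite systems [16]. Under strict complementarity it is a standard case of bounded linear regularity [2]. Put

$$F=T\cap\Lambda^\perp,\qquad M=\operatorname{span}(\Lambda-\Lambda),\qquad G=F^*\cap\ker\mathcal A^*.$$

The cone $G$ contains $M$ and is the dual of $\mathcal A\mathbf R^n+F$. A convex cone that is dense in a subspace equals that subspace. Therefore

$$\text{(R) holds}\iff G=M.\tag{10}$$

For $Z^\circ\in\operatorname{ri}\Lambda$ we have $F=T\cap\{Z^\circ\}^\perp$. Thus $F^*=\operatorname{cl}(T^*+\mathbf RZ^\circ)$ is the tangent cone of $T^*$ at $Z^\circ$.

**Lemma 5** *Condition (R) follows from (H) at any one multiplier, and also from strict complementarity. Conversely, suppose that (R) holds and that $K=\mathbf S^p_+$, or $\Lambda$ is a singleton, or strict complementarity holds. Then*

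$$\operatorname{dist}(Z,\Lambda)\le\beta(1+\|Z\|)\|\mathcal A^*Z-c\|\qquad(Z\in T^*),$$

*so (H) holds at every multiplier.*

**Proof.** If (H) holds at some multiplier, it holds at a nearby $Z^\circ\in\operatorname{ri}\Lambda$. For $D\in G$ there are points $Z^\circ+tD+o(t)\in T^*$. By (H), their distance from $\Lambda$ is $o(t)$. Hence $D\in M$, and (10) applies.

Next let $Z^\circ\in\Lambda\cap\operatorname{ri}T^*$. Since $F^*\subset\operatorname{span}T^*$, every $D\in G$ satisfies $Z^\circ+tD\in\Lambda$ for small $t$. Again $G=M$.

Now assume (R), and fix $Z^\circ\in\Lambda$. Apply (R) to the vectors of a basis of $M^\perp$ and to their negatives. This shows that every $\Delta\in M^\perp$ can be written as $\Delta=h-\mathcal Ad$, with $h\in F$ and $\|d\|\le\beta\|\Delta\|$. For $Z\in T^*$ it follows that

$$-\langle Z-Z^\circ,\Delta\rangle\le(\mathcal A^*Z-c)^Td.$$

Thus the projection $Z'$ of $Z$ onto $\operatorname{aff}\Lambda$ satisfies

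$$\varepsilon:=\|Z-Z'\|\le\beta\|\mathcal A^*Z-c\|.$$

This settles the singleton case.

In the other two cases we can choose $Z^\circ$ so that $Z'+\beta\varepsilon Z^\circ\in T^*$. Under strict complementarity, take $Z^\circ\in\operatorname{ri}T^*$ and use $Z'-Z\in\operatorname{span}T^*$. For $\mathbf S^p_+$, take $Z^\circ\in\operatorname{ri}\Lambda$; then the range of $Z'$ lies in that of $Z^\circ$, and $Z'\succeq-\varepsilon I$.

In both cases $(Z'+\beta\varepsilon Z^\circ)/(1+\beta\varepsilon)$ belongs to $\Lambda$. Its distance from $Z'$ is at most $\beta\varepsilon\|Z-Z^\circ\|$. □

Two consequences of the Moreau decomposition will be used repeatedly. Given $(x,Z)$, the pair

$$y=\Pi_K(X(x)-Z),\qquad Z'=Z+y-X(x)\tag{11}$$

is complementary, and $\|y-X(x)\|=\|Z'-Z\|\le r(x,Z)$. In the other direction, all $y\in K$ and $Z\in K^*$ satisfy

$$r(x,Z)\le\|\nabla_xL(x,Z)\|+2\|X(x)-y\|+\langle y,Z\rangle^{1/2}.\tag{12}$$

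Indeed, with $y'=\Pi_K(y-Z)$ and $Z'=Z+y'-y$, we have $\|y-y'\|^2=\langle y-y',Z-Z'\rangle\le\langle y,Z\rangle$. Nonexpansiveness of $\Pi_K$ then gives (12).

**Theorem 1** *Condition (H) holds at $Z^*\in\Lambda$ if and only if, for some $\gamma$ and all $(x,Z)$ near $(x^*,Z^*)$,*

$$\operatorname{dist}(Z,\Lambda)\le\gamma\bigl(r(x,Z)+\|x-x^*\|\bigr).\tag{13}$$

**Proof.** For $Z\in T^*$ we have $r(x^*,Z)=\|\mathcal A^*Z-c\|$, so (13) implies (H).

Conversely, let $\varepsilon=r(x,Z)+\|x-x^*\|$. The pair (11) satisfies $\|y-X^*\|\le\beta\varepsilon$. By Lemma 3 there is $Z''\in T^*$ with $\|Z-Z''\|\le\beta\varepsilon$. Then $\|\mathcal A^*Z''-c\|\le\beta\varepsilon$, and (H) applied to $Z''$ proves (13). □

## 4 Local error bound for primal variable

The next lemma describes sequences along which the residual is much smaller than the primal error.

**Lemma 6** *Assume (H) at $Z^*$. Let $(x_k,Z_k)\to(x^*,Z^*)$, with $t_k=\|x_k-x^*\|>0$ and $(x_k-x^*)/t_k\to d$. Suppose that $Z_k\in K^*$ and that there are $y_k\in K$ with*

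$$\nabla_xL(x_k,Z_k)=o(t_k),\qquad y_k-X(x_k)=o(t_k),\qquad\langle y_k,Z_k\rangle=o(t_k^2).\tag{14}$$

*Let $\hat Z_k$ be the projection of $Z_k$ onto $\Lambda$. Then $d\in C$ and*

$$\limsup_kQ(\hat Z_k,d)\le0.$$

*If also $y_k-X(x_k)=o(t_k^2)$, then $Q(Z,d)\le0$ for every $Z\in\Lambda$.*

**Proof.** Put $h=\mathcal Ad$. Since $(y_k-X^*)/t_k\to h$, we have $h\in T$ and $\langle Z^*,h\rangle\ge0$. On the other hand, $\langle Z_k,y_k-X^*\rangle\le o(t_k^2)$ gives $\langle Z^*,h\rangle\le0$. Hence $d\in C$, and $h$ is orthogonal to $\Lambda$.

By (12) and Theorem 1, the sequence $D_k=(Z_k-\hat Z_k)/t_k$ is bounded. Expanding the first relation in (14) gives

$$\mathcal A^*D_k\to\nabla_x^2L(x^*,Z^*)d.\tag{15}$$

Write $y_k=X^*+t_kh+t_k^2w_k$, so that $t_kw_k\to0$. Lemma 4 provides numbers $\varepsilon_k\to0$ such that, for large $k$,

$$y_k(\theta):=X^*+\theta t_kh+\theta^2t_k^2(w_k+\varepsilon_ke)\in K\qquad(0\le\theta\le1).$$

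In particular $w_k+\varepsilon_ke\in T^2(h)$. Thus every $Z\in\Lambda$ satisfies

$$Q(Z,d)\le d^T\nabla_x^2L(x^*,Z)d+2\langle Z,w_k\rangle+2\varepsilon_k\langle Z,e\rangle.\tag{16}$$

Let $a_k=\langle\hat Z_k,w_k\rangle=\langle\hat Z_k,y_k\rangle/t_k^2\ge0$. We have

$$\langle Z_k,h\rangle=t_k\langle D_k,h\rangle,\qquad \langle Z_k,w_k\rangle=a_k+\langle D_k,t_kw_k\rangle=a_k+o(1).$$

Fix $\theta\in(0,1)$. Since $y_k(\theta)\in K$, we have $\langle Z_k,y_k-y_k(\theta)\rangle\le o(t_k^2)$. Division by $(1-\theta)t_k^2$ yields

$$\langle D_k,h\rangle+(1+\theta)a_k\le o(1).$$

Take the upper limit, use (15), and let $\theta\uparrow1$. We obtain

$$d^T\nabla_x^2L(x^*,Z^*)d+2\limsup_ka_k\le0.\tag{17}$$

As $\hat Z_k\to Z^*$, inequalities (16) and (17) give the first assertion.

Suppose now that $y_k-X(x_k)=o(t_k^2)$, and fix $Z\in\Lambda$. The vector $Z-\hat Z_k$ is orthogonal to the range of $\mathcal A$. Taylor's formula therefore gives

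$$2\langle Z-\hat Z_k,w_k\rangle\to\langle Z-Z^*,D^2X(x^*)[d,d]\rangle
=d^T\bigl(\nabla_x^2L(x^*,Z^*)-\nabla_x^2L(x^*,Z)\bigr)d.$$

Substitution in (16), followed by (17), shows that $Q(Z,d)\le0$. □

The following theorem needs no constraint qualification.

**Theorem 2** *Let $K$ be a hyperbolicity cone, and assume (H) at $Z^*\in\Lambda$.*

*(i) If the inequality in (U) holds for all $d\in C$ and all $Z\in\Lambda$ near $Z^*$, then (2) holds at $(x^*,Z^*)$.*

*(ii) If (S) holds, then for some $\gamma$ and all $(x,y,Z)\in\mathbf R^n\times K\times K^*$ near $(x^*,X^*,Z^*)$,*

$$\operatorname{err}(x,Z)\le\gamma\bigl(\|\nabla_xL(x,Z)\|+\|X(x)-y\|^{1/2}+\langle y,Z\rangle^{1/2}\bigr).\tag{18}$$

*Moreover, $\operatorname{err}\le\beta r^{1/2}$ on a neighborhood of $(x^*,Z^*)$.*

**Proof.** By Theorem 1 and (12), it suffices to bound $\|x-x^*\|$ in each case.

If this fails in (i), there are pairs tending to $(x^*,Z^*)$ with $t_k=\|x_k-x^*\|>0$ and $r(x_k,Z_k)=o(t_k)$. Replace $Z_k$ as in (11) and pass to a subsequence. Then Lemma 6 applies with $\|d\|=1$, and its first conclusion contradicts the hypothesis.

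Failure in (18) gives a sequence satisfying (14) and $y_k-X(x_k)=o(t_k^2)$. The second conclusion of Lemma 6 then contradicts (S). The last assertion follows by applying (18) to the pair (11). □

## 5 Characterizations of the error bound for primal and dual variables

Consider the perturbed problem

$$\text{minimize } f(x)-a^Tx\quad\text{subject to } X(x)+\Delta\in K,\quad\|x-x^*\|\le\rho.\tag{19}$$

**Theorem 3** *Let $K$ be a hyperbolicity cone, and let $x^*$ be a local minimizer of (1) satisfying the MFCQ condition. The following statements are equivalent.*

*(a) For some $\gamma$, the bound (2) holds on a neighborhood of $\{x^*\}\times\Lambda$.*

*(b) For some $\gamma$, $\|x-x^*\|\le\gamma r(x,Z)$ on a neighborhood of $\{x^*\}\times\Lambda$.*

*(c) There are $\rho,\gamma>0$ such that, for all small $(a,\Delta)$, every global minimizer $x$ of (19) satisfies $\|x-x^*\|\le\gamma(\|a\|+\|\Delta\|)$.*

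*(d) Condition (U) holds, and (H) holds at every multiplier.*

*Under strict complementarity, these statements are equivalent to (U) alone.*

**Proof.** We use three standard consequences of the MFCQ condition [4, Chapters 2–4].

- The set $\Lambda$ is compact.
- For small $\Delta$, problem (19) has a feasible point within $O(\|\Delta\|)$ of $x^*$.
- As $(a,\Delta)\to0$, local minimizers of (19) that tend to $x^*$ eventually have multipliers, and the distance of these multipliers from $\Lambda$ tends to zero.

Theorem 2(i) and compactness give (d) ⇒ (a). The implication (a) ⇒ (b) is immediate.

*(b) ⇒ (c).* A local minimizer of (1) close to $x^*$ has a multiplier close to $\Lambda$, so it equals $x^*$ by (b). We can therefore choose $\rho$ so that $x^*$ is the unique global minimizer of (19) for $(a,\Delta)=0$. Global minimizers $x$ of (19) then tend to $x^*$ as $(a,\Delta)\to0$. If $Z$ is a corresponding multiplier, (12) gives $r(x,Z)\le\|a\|+2\|\Delta\|$. Now apply (b).

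*(c) ⇒ (H).* Let $Z\in T^*\setminus\Lambda$, let $\hat Z$ be its projection onto $\Lambda$, and put $\Delta=(\hat Z-Z)/\|\hat Z-Z\|$. Let $x_\varepsilon$ solve (19) with parameters $(0,\varepsilon\Delta)$, and let $Z_\varepsilon$ be a multiplier. Along some sequence $\varepsilon\downarrow0$,

$$(x_\varepsilon-x^*)/\varepsilon\to d,\qquad\|d\|\le\gamma,\qquad Z_\varepsilon\to\bar Z\in\Lambda.$$

Then $h=\mathcal Ad+\Delta$ belongs to $T$. The inequality $\langle Z_\varepsilon,X(x_\varepsilon)+\varepsilon\Delta-X^*\rangle\le0$ gives $\langle\bar Z,h\rangle\le0$, while $\langle Z,h\rangle\ge0$. Using the projection inequality first, we obtain

$$\operatorname{dist}(Z,\Lambda)\le\langle\bar Z-Z,\Delta\rangle\le(\mathcal A^*Z-c)^Td\le\gamma\|\mathcal A^*Z-c\|.$$

Thus the inequality in (H) holds on all of $T^*$.

*(c) ⇒ (U).* Let $(x,\Delta)$ be close to $(x^*,0)$ with $X(x)+\Delta\in K$. For small $a$, let $\hat x$ solve (19). For every $Z\in\Lambda$,

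$$f(\hat x)+\langle Z,\Delta\rangle\ge L(\hat x,Z)\ge f(x^*)-\beta\|\hat x-x^*\|^2.$$

Optimality of $\hat x$ and (c) give a constant $\beta_1$, independent of $x,a,\Delta$ and $Z$, such that

$$f(x)+\langle Z,\Delta\rangle-f(x^*)\ge a^T(x-x^*)-\beta_1(\|a\|^2+\|\Delta\|^2).$$

With $a=(x-x^*)/(2\beta_1)$, this becomes

$$f(x)+\langle Z,\Delta\rangle-f(x^*)\ge\frac{\|x-x^*\|^2}{4\beta_1}-\beta_1\|\Delta\|^2.\tag{20}$$

Given $d\in C$ and $w\in T^2(\mathcal Ad)$, choose $y_t=X^*+t\mathcal Ad+t^2w+o(t^2)\in K$. Insert $x=x^*+td$ and $\Delta=y_t-X(x)=O(t^2)$ in (20). The left side is

$$L(x,Z)+\langle Z,y_t\rangle-f(x^*)=t^2\Bigl(\tfrac12d^T\nabla_x^2L(x^*,Z)d+\langle Z,w\rangle\Bigr)+o(t^2).$$

Divide by $t^2$, let $t\downarrow0$, and take the infimum over $w$. This proves (U) with $\alpha=1/(2\beta_1)$.

The last assertion follows from Lemma 5. □

For the semidefinite cone, neither optimality nor the MFCQ condition is needed, and each multiplier can be treated separately.

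**Theorem 4** *Let $K=\mathbf S^p_+$, let $(x^*,Z^*)$ be any KKT pair, and put $H=H(Z^*)$. The bound (2) holds at $(x^*,Z^*)$ if and only if (R) holds and*

$$d\in C,\quad Hd\in C^*,\quad d^THd=0\quad\Longrightarrow\quad d=0.\tag{N}$$

*Suppose also that the second derivatives of $f$ and $X$ are locally Lipschitz. If (2) fails at $(x^*,Z^*)$, then so does every bound $\operatorname{err}\le\gamma r^\theta$ with $\theta>2/3$. Under strict complementarity, every such bound with $\theta>1/2$ then fails.*

**Proof.** Choose a basis in which $X^*=\operatorname{diag}(X_B^*,0)$ with $X_B^*\succ0$, and partition all matrices into blocks $B$, $BN$ and $N$. For $y$ near $X^*$, put

$$S(y)=y_N-y_{BN}^Ty_B^{-1}y_{BN},\qquad U(y)=\begin{pmatrix}-y_B^{-1}y_{BN}\\ I\end{pmatrix}.$$

Block elimination shows that $(y,Z)$ is complementary exactly when $Z=U(y)WU(y)^T$ with $(S(y),W)$ complementary. In that case $W=Z_N$.

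For $h=\mathcal Ad$, put $\Gamma=X^{*\dagger}hZ^*+Z^*hX^{*\dagger}$, so that $\mathcal A^*\Gamma=\hat H(Z^*)d$. If $y=X^*+th+o(t)$ and $W\to Z_N^*$, then

$$U(y)WU(y)^T=\operatorname{diag}(0,W)-t\Gamma+o(t).\tag{21}$$

*Sufficiency.* By Lemma 5, (H) holds. Suppose that (2) fails. As in the proof of Theorem 2(i), we obtain sequences as in Lemma 6, with $(y_k,Z_k)$ complementary. Their limiting direction satisfies $d\in C$ and $\|d\|=1$.

Let $W_k=\operatorname{diag}(0,(Z_k)_N)\in T^*$, and let $\hat W_k$ be its projection onto $\Lambda$. By (21) and Theorem 1, the sequence $(W_k-\hat W_k)/t_k$ is bounded. Pass to a subsequence on which it tends to $D$. Expanding $\nabla_xL(x_k,Z_k)=o(t_k)$ with the help of (21) gives

$$Hd=\mathcal A^*D.$$

For $d'\in C$ we have $\langle W_k,\mathcal Ad'\rangle\ge0=\langle\hat W_k,\mathcal Ad'\rangle$. Hence $Hd\in C^*$. Also,

$$\langle(W_k-\hat W_k)_N,S(y_k)\rangle=-\langle(\hat W_k)_N,S(y_k)\rangle\le0.$$

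Since $S(y_k)/t_k\to(\mathcal Ad)_N$ and $D$ has only an $N$ block, we get $d^THd\le0$. Thus $d^THd=0$, contrary to (N).

*A construction.* Let $Z^\circ\in\operatorname{ri}\Lambda$. Split the block $N$ further so that $Z_N^\circ=\operatorname{diag}(0,Z_2^\circ)$ with $Z_2^\circ\succ0$; empty blocks are omitted. Every multiplier is supported on the second block, and

$$F=\{h\mid h_N=\operatorname{diag}(h_{11},0),\ h_{11}\succeq0\},\qquad F^*=\{\operatorname{diag}(0,D_N)\mid D_{11}\succeq0\}.$$

Given $D\in F^*$, take $t>0$ and $\beta t\le\eta\le1$, with $\beta$ sufficiently large. Define

$$\bar Z=(1-\eta)Z^*+\eta Z^\circ,\qquad J=tD_{12}\bar Z_2^{-1},\qquad V=\begin{pmatrix}I&J\\0&I\end{pmatrix}.$$

Since $\bar Z_2\succeq\eta Z_2^\circ$, we have $\|J\|=O(t/\eta)$ and $\bar Z_2+tD_{22}\succeq0$. Therefore

$$W_t:=V\operatorname{diag}(tD_{11},\bar Z_2+tD_{22})V^T=\bar Z_N+tD_N+O(t\|J\|)\tag{22}$$

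is positive semidefinite.

*Necessity of (R).* If (R) fails, (10) provides $D\in G\setminus M$. Choose $Z^\circ$ in any prescribed neighborhood of $Z^*$, and take $\eta=1$. Then

$$Z_t=\operatorname{diag}(0,W_t)=Z^\circ+tD+O(t^2)\in T^*.$$

Here $r(x^*,Z_t)=O(t^2)$, whereas $\operatorname{dist}(Z_t,\Lambda)\ge t\operatorname{dist}(D,M)-O(t^2)$. No bound with exponent greater than $1/2$ can hold.

*Necessity of (N).* Assume (R), and let $d\ne0$ violate (N). Since $C=\{d'\mid\mathcal Ad'\in F\}$, we have $C^*=\operatorname{cl}(\mathcal A^*F^*)$. The linear image of a closed convex cone is closed if the cone meets the kernel in a subspace [17, Theorem 9.1]. By (10), this applies to $F^*$ and $\mathcal A^*$. Hence $Hd=\mathcal A^*D$ for some $D\in F^*$.

Put $h=\mathcal Ad\in F$. Then $\langle D_{11},h_{11}\rangle=d^THd=0$. Consequently

$$S_t=V^{-T}\operatorname{diag}(th_{11},0)V^{-1}=th_N+O(t\|J\|)$$

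is complementary to the matrix $W_t$ in (22).

Let $y_t$ have the same $B$ and $BN$ blocks as $X^*+th$, and have Schur complement $S_t$. Put $Z_t=U(y_t)W_tU(y_t)^T$ and $x_t=x^*+td$. The pair $(y_t,Z_t)$ is complementary, and

$$y_t=X(x_t)+O(t\|J\|+t^2),\qquad Z_t=\bar Z+t(D-\Gamma)+O(t\|J\|+t\eta).$$

We have $\mathcal A^*\bar Z=c$ and $\mathcal A^*(D-\Gamma)=\nabla_x^2L(x^*,Z^*)d$. Taylor's formula and (12) now give

$$r(x_t,Z_t)=O(t\|J\|+t\eta)+o(t).$$

The last term is $O(t^2)$ if the second derivatives are locally Lipschitz.

Take $\eta=t^{1/2}$. Then $(x_t,Z_t)\to(x^*,Z^*)$ and $r(x_t,Z_t)=o(t)$, while $\|x_t-x^*\|=t\|d\|$. Thus (2) fails. With Lipschitz second derivatives the residual is $O(t^{3/2})$, which excludes $\theta>2/3$.

Under strict complementarity the first block of $N$ is empty, so $J$ is absent. The choice $\eta=\beta t$ then gives a residual $O(t^2)$, which excludes $\theta>1/2$. □

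We now return to the assumptions of [19].

**Corollary 1** *Let $K=\mathbf S^p_+$, and assume (S), the MFCQ condition and strict complementarity. On a neighborhood of $\{x^*\}\times\Lambda$ we have $\operatorname{err}\le\gamma r^{1/2}$, and*

$$\operatorname{err}(x,Z)\le\gamma\bigl(\|\nabla_xL(x,Z)\|+\langle X(x),Z\rangle^{1/2}\bigr)\quad\text{if }X(x)\succeq0,\ Z\succeq0.\tag{23}$$

*The bound (2) holds on such a neighborhood if and only if $d^TH(Z)d>0$ for every $Z\in\Lambda$ and every $d\in C\setminus\{0\}$. If this condition fails and the second derivatives are locally Lipschitz, the exponent $1/2$ of $r$ cannot be increased.*

**Proof.** The first two bounds follow from Lemma 5, Theorem 2(ii) and compactness of $\Lambda$. Condition (S) makes $x^*$ a local minimizer [4, Theorem 5.89]. By continuity and compactness, the stated positivity is equivalent to (U), so Theorem 3 applies. If (2) fails near $\{x^*\}\times\Lambda$, it fails at some $(x^*,Z^*)$, and Theorem 4 gives the last assertion. □

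For $X(x)Z=\mu I$, inequality (23) gives a bound of order $\|\nabla_xL\|+\mu^{1/2}$, as in [19, Lemma 3]. It needs neither analyticity nor a restriction on the direction of $x-x^*$.

## 6 Examples

**Example 1 (failure of cone reducibility).** Let

$$P(y)=(y_0y_3-y_1^2)(y_0y_3-y_2^2),\qquad e=(1,0,0,1),\qquad X^*=(1,0,0,0).$$

Then $T=\{h\mid h_3\ge0\}$. For $h_3=0$ and $Z=(0,0,0,1)$,

$$\inf_{w\in T^2(h)}\langle Z,w\rangle=\max\{h_1^2,h_2^2\}.$$

For a $C^2$-cone reducible set this expression is a quadratic form in $h$ [4, Section 3.4.4]. Hence this hyperbolicity cone is not reducible at $X^*$.

**Example 2 (noncriticality cannot replace (N)).** Let $x^*=0\in\mathbf R^6$ and

$$f(x)=x_1+x_4x_6+\tfrac12x_5^2,\qquad X(x)=\begin{pmatrix}x_1&x_2&x_3\\x_2&x_1&x_4\\x_3&x_4&x_5\end{pmatrix}.$$

Here $\Lambda=\{\operatorname{diag}(a,1-a,0)\mid0\le a\le1\}$. The range of $\mathcal A$ is $M^\perp$, so (R) and (H) hold. The sixth unit vector violates (N). Therefore (2) fails at $(x^*,Z^*)$ for $Z^*=\operatorname{diag}(1,0,0)$.

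Nevertheless, $Z^*$ is noncritical in the sense of [12]. To see this, suppose that $Hd=\mathcal A^*D$ and that $(\mathcal Ad,D)$ is tangent at $(0,Z^*)$ to the set of complementary pairs. Then $(\mathcal Ad)Z^*=0$, and the trailing $2\times2$ blocks of $\mathcal Ad$ and $D$ are complementary [20, Proposition 2.1]. Hence $d_1=\dots=d_4=0$. Since $D_{33}=d_5$, complementarity gives $d_5=0$. Semidefiniteness then gives $d_6=2D_{23}=0$.

**Example 3 (second order regularity is not enough).** The definitions in Section 1 extend to closed convex sets, with $-Z$ required to be normal to $K$ at $X(x)$. We give a semialgebraic convex set, second order regular at $X^*$ in the sense of [3, 4], for which (d) ⇒ (a) in Theorem 3 fails.

For $\xi\in\mathbf R$ and $u\in\mathbf R^2$, put

$$\phi_0=\max\{\|u\|+\xi^2,\ u_1+2\xi^2\},\qquad
\phi_1=\max_{\|z\|=1,\ z_1\ge0}\{z^Tu+2\xi^2-2(\xi-z_2^4)^2\}.$$

Each expression maximized in $\phi_1$ is affine in $(\xi,u)$. Thus $\phi=\max\{\phi_0,\phi_1\}$ is convex, and

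$$\|u\|+\xi^2\le\phi(\xi,u)\le\|u\|+2\xi^2.$$

Let $K$ be the epigraph of $\phi$.

We first check regularity at the origin. Along a parabola $(\xi,u)=t(\xi_0,u_0)+O(t^2)$, suppose that $\phi_1\ge\phi_0$ for arbitrarily small $t$. For these $t$, a maximizing $z$ satisfies $z_2^4\le2|\xi|$ and $\|u\|-z^Tu=O(t^2)$. Hence $z\to(1,0)$ and $u_0=\|u_0\|(1,0)$. It follows that $z^Tu\le u_1+o(t^2)$. Thus $\phi=\phi_0+o(t^2)$ along every parabola.

So $K$ is contained in the epigraph of $\phi_0$ and has the same second order tangent sets at the origin. That epigraph is defined by a second order cone constraint and a smooth inequality satisfying the MFCQ condition. It is therefore second order regular [4, Sections 3.3.3 and 3.4.4], and $K$ inherits this property at the origin.

Now take $x=(\xi,s)$, $f(x)=s-\frac23\xi^2$ and $X(x)=(\xi,0,s)$. The origin is a minimizer, with

$$\Lambda=\{(0,-z,1)\mid\|z\|\le1\},\qquad C=\mathbf R\times\{0\}.$$

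The MFCQ condition and strict complementarity hold, and hence so does (H). The lower bound on $\phi$ gives $Q(Z,d)\ge\frac23\|d\|^2$, so (U) holds too.

For small $b>0$, let $z_b=(\sqrt{1-b^2},b)$, $\xi=3b^4$ and $u=b^5z_b$. Then

$$\phi_0=b^5+9b^8<b^5+10b^8\le\phi_1.$$

A maximizing $z$ satisfies $b^5(1-z^Tz_b)\le8b^8$, so $z_2=b(1+o(1))$. Put $x=(\xi,\phi(\xi,u))$ and $Z=(-4z_2^4,-z,1)$. Then $-Z$ is normal to $K$ at $y=(\xi,u,\phi(\xi,u))$, and

$$\|X(x)-y\|=b^5,\qquad\nabla_xL(x,Z)=(4z_2^4-4b^4,\,0)=o(b^4).$$

These pairs approach $\{x^*\}\times\Lambda$ with $r(x,Z)=o(b^4)$ and $\|x-x^*\|\ge3b^4$. Hence (2) fails.

## References

[1] Atiyah, M.F., Bott, R. and Gårding, L.: Lacunas for hyperbolic differential operators with constant coefficients I. Acta Math. **124**, 109–189 (1970)

[2] Bauschke, H.H., Borwein, J.M. and Li, W.: Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. Math. Program. **86**, 135–160 (1999)

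[3] Bonnans, J.F., Cominetti, R. and Shapiro, A.: Sensitivity analysis of optimization problems under second order regular constraints. Math. Oper. Res. **23**, 806–831 (1998)

[4] Bonnans, J.F. and Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

[5] Cui, Y., Sun, D. and Toh, K.-C.: On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions. arXiv:1610.00875 (2016)

[6] Ding, C., Sun, D. and Zhang, L.: Characterization of the robust isolated calmness for a class of conic programming problems. SIAM J. Optim. **27**, 67–90 (2017)

[7] Gårding, L.: An inequality for hyperbolic polynomials. J. Math. Mech. **8**, 957–965 (1959)

[8] Hager, W.W. and Gowda, M.S.: Stability in the presence of degeneracy and error estimation. Math. Program. **85**, 181–192 (1999)

[9] Hörmander, L.: The Analysis of Linear Partial Differential Operators I. Springer, Berlin (1983)

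[10] Izmailov, A.F. and Solodov, M.V.: Stabilized SQP revisited. Math. Program. **133**, 93–120 (2012)

[11] Liu, Y. and Pan, S.: Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions. Optimization **68**, 1131–1156 (2019)

[12] Mordukhovich, B.S. and Sarabi, M.E.: Criticality of Lagrange multipliers in variational systems. SIAM J. Optim. **29**, 1524–1557 (2019)

[13] Okuno, T.: Analysis of the primal-dual central path for nonlinear semidefinite optimization without the nondegeneracy condition. arXiv:2210.00838 (2022)

[14] OpenAI: A nonspectrahedral hyperbolicity cone. Preprint, github.com/openai/math (2026)

[15] OpenAI: Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math (2026)

[16] Pataki, G.: Bad semidefinite programs: they all look the same. SIAM J. Optim. **27**, 146–172 (2017)

[17] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

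[18] Wright, S.J.: Modifying SQP for degenerate problems. SIAM J. Optim. **13**, 470–497 (2002)

[19] Yamashita, H.: Error bounds for nonlinear semidefinite optimization. Preprint (2016)

[20] Zheng, X. and Ding, C.: Joint error bounds and quadratic growth in nonlinear semidefinite programming. arXiv:2612.26632 (2026)
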